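# Evolving Conjunctions with Covariance: Arbitrary Targets, Product Distributions, and Dependent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diochnos and Turán proved that the swapping algorithm, with covariance as its fitness function, evolves short monotone conjunctions under $\mu$-nondegenerate product distributions. Their sample size grows as $(1/\varepsilon)^{(4/\mu)\ln(1/\mu)}$. We remove the bound on the target, the nondegeneracy condition and the independence of the variables. A variant of their algorithm evolves conjunctions of any length, from any initial hypothesis, with polynomial resources, whenever no likely conjunction nearly implies another variable that is often false. This covers all product distributions, Ising models of logarithmic width, thresholded well-conditioned Gaussians, and every distribution perturbed by an inverse polynomial amount of noise. In the original setting the sample size drops to $O(\mu^{-6}\varepsilon^{-4}\ln(n/\delta))$. A construction of Feldman shows that the general result is impossible with correlation as the fitness function, and that covariance estimates do not suffice for arbitrary distributions.

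**Key words:** evolvability, conjunctions, covariance.

## 1 Introduction

In Valiant's model of evolution [10], a hypothesis improves through random mutations, and selection sees only an estimate of the fitness of each mutant. Valiant's first example was the class of monotone conjunctions under the uniform distribution. The mutations add, delete or swap a variable, and fitness is correlation with the target. For conjunctions with negated variables see Kanade, Valiant and Vaughan [8].

Diochnos and Turán [4] found that this *swapping algorithm* has local optima under product distributions, and proposed *covariance* as a replacement for correlation. Their Theorem 6.4 applies to $\mu$-nondegenerate product distributions and to nonempty targets with at most $q=O(\mu^{-1}\ln(1/\varepsilon))$ variables. It uses $O(nq+|h_0|\ln(1/\delta))$ generations from an initial hypothesis $h_0$. Up to logarithmic factors, its sample size is $\mu^{-4}(1/\varepsilon)^{(4/\mu)\ln(1/\mu)}$. For unrestricted product distributions they need exact fitness values. They leave open long targets and more general distributions.

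Later analyses of mechanisms of this kind, by Diochnos [2, 3], use correlation and assume independent variables with a common bias. There are also general results of Feldman. His simulation of query algorithms [5] evolves conjunctions under any one fixed distribution, using representations that encode a computation tailored to that distribution. He also showed that conjunctions evolve under all distributions if hypotheses are real-valued and the loss is quadratic [6], but not if fitness is correlation [7]. Angelino and Kanade [1] evolved sparse linear functions under smoothed distributions. They noted that in the Boolean setting no direct mechanism was known even for biased product distributions.

We keep Boolean conjunctions as hypotheses and covariance as fitness. The distribution is unknown to the algorithm and is only required to have *slack*: if a conjunction is true reasonably often, and a variable outside it is false reasonably often, then both things happen together reasonably often.

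The main result is Theorem 4.4. Under any distribution with polynomial slack, every monotone conjunction evolves in $O(n\ln(n/\delta))$ generations with polynomial sample size. The covariance becomes nearly optimal for every target. The error also becomes small, with two qualifications. Targets that are almost always false need an extra factor $1/\delta$ in the number of generations. For targets that are almost always true we guarantee only the covariance, and we show that one of these two extremes has to be excluded. To our knowledge, this is the first result on evolving conjunctions by conjunctions under a general class of dependent distributions.

Theorem 5.1 gives better bounds for product distributions. There $O(n)$ generations and sample size $O((n/\varepsilon)^4\ln(n/\delta))$ always suffice. If each variable is false with probability at least $\mu$, which is weaker than nondegeneracy, then sample size $O(\mu^{-6}\varepsilon^{-4}\ln(n/\delta))$ suffices. Our algorithm uses the constant false as an additional hypothesis, and one extra bit. Theorem 5.2 shows that under product distributions the original swapping neighborhood already reaches nearly optimal covariance.

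Section 2 explains the algorithm and Section 3 gives the definitions. The main theorem is proved in Section 4, and Section 5 treats product distributions. Section 6 compares covariance with correlation, and Section 7 lists open problems.

## 2 An Informal Description of the Algorithm

As in [4], a variable is *good* if it occurs in the target and *bad* otherwise. Under any distribution, adding a good variable cannot lower the covariance. Once all good variables are present, deleting a bad one cannot lower it either. The difficulty is that the gains may be too small to detect. Slack makes them detectable, provided that the current covariance is already noticeably positive.

The process therefore needs a foothold. We let any hypothesis mutate to the constant false, written $\bot$, and we let $\bot$ mutate to any single variable. The mutation to $\bot$ has a large weight, so a hypothesis of small covariance that is making no progress gets discarded. The process leaves $\bot$ only for a variable of noticeable covariance. If there is no such variable, the target is nearly constant. For a long target this means that $\bot$ is a good answer.

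The gains we can guarantee above a foothold are much smaller than the foothold itself. So we alternate between *strict* generations, with a small tolerance $t$, and *lenient* generations, with a larger tolerance $T$. Strict generations detect small gains, and lenient ones discard weak footholds. The representation carries one bit for this purpose, which does not affect the function computed.

The use of two tolerances, and of a mostly false hypothesis for a long target, goes back to [10, 4]. Restarting from a poor hypothesis appears in Feldman's simulation [5]. Ignoring variables that are rarely false is standard in learning conjunctions [9].

## 3 Preliminaries

Throughout, $0<\varepsilon,\delta\le 1/2$. We identify a monotone conjunction with its set of variables, and with the event that it is true. For a target $c$ and a distribution on $\{0,1\}^n$, write
$$P=\Pr[c],\qquad q_x=\Pr[\neg x],\qquad \mathrm{err}(h)=\Pr[h\ne c].$$
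With truth values $\pm1$, the correlation of $h$ and $c$ is $1-2\,\mathrm{err}(h)$. Their covariance is $4F(h)$, where
$$F(h)=\Pr[h\wedge c]-P\Pr[h]=(1-P)\Pr[h\wedge c]-P\Pr[h\wedge\neg c].\tag{1}$$
We use $F$ as the fitness. We have $F(\bot)=0$, $F(c)=P(1-P)$ and
$$F(c)-F(h)=(1-P)\Pr[c\wedge\neg h]+P\Pr[h\wedge\neg c].\tag{2}$$
Consequently,
$$F(c)\,\mathrm{err}(h)\le F(c)-F(h)\le \mathrm{err}(h).\tag{3}$$
For any variable $x$, equation (1) gives
$$F(h)-F(h\wedge x)=(1-P)\Pr[h\wedge c\wedge\neg x]-P\Pr[h\wedge\neg c\wedge\neg x].\tag{4}$$
For a good variable $z$ this becomes
$$F(h\wedge z)-F(h)=P\Pr[h\wedge\neg z]\ge0.\tag{5}$$

Call $h$ *accurate* if $F(h)\ge(1-\varepsilon)F(c)>0$. By (3), an accurate hypothesis has error at most $\varepsilon$. Accuracy is preserved when $F$ increases.

**Definition 3.1 (Slack).** Let $\psi:(0,1]^2\to(0,1]$ satisfy $\psi(a,b)\le b$. A distribution has *slack* $\psi$ if, for every monotone conjunction $h$ and variable $x\notin h$,
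$$\Pr[h]\ge a\ \text{ and }\ q_x\ge b\quad\Longrightarrow\quad \Pr[h\wedge\neg x]\ge\psi(a,b).$$
The slack is *polynomial* if $\psi(a,b)=\kappa(ab)^d$ with $d$ constant and $\kappa\ge1/\mathrm{poly}(n)$. A distribution is *$\mu$-smooth* if $\Pr[h\wedge\neg x]\ge\mu\Pr[h]$ whenever $x\notin h$.

Selection works as in [10, 4]. Each state has a tolerance $\theta$ and a weighted set of candidates, which includes the state itself. For each candidate hypothesis $h'$, an estimate $v(h')$ of $F(h')$ is computed from the frequencies of $h'\wedge c$, $h'$ and $c$ in $s$ examples. Each generation uses fresh examples, which may be shared among its candidates.

If the current hypothesis is $h$, a candidate is *beneficial* when $v(h')\ge v(h)+\theta$. It is *deleterious* when $v(h')<v(h)-\theta$, and *neutral* otherwise. The survivor is drawn from the beneficial candidates, or from the neutral ones if none is beneficial, with probability proportional to weight. We write $h_j$ for the hypothesis after $j$ generations.

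**Definition 3.2 (Goal).** An algorithm *evolves $c$ in $g$ generations* if, for every initial state and every $j\ge g$, each of the following holds with probability at least $1-\delta$:

- **(G1)** $F(h_j)\ge F(c)-\varepsilon$.
- **(G2)** $\mathrm{err}(h_j)\le\varepsilon$, provided that $\varepsilon\le P\le1-\varepsilon$.
- **(G3)** $\mathrm{err}(h_j)\le\varepsilon$, provided that $P<\varepsilon$ and $j\ge 3g/\delta$.

Up to rescaling $\varepsilon$, (G1) is the goal of [4] with covariance as the performance function, while (G2) and (G3) are that goal with correlation.

Small error cannot also be required for $P>1-\varepsilon$. Suppose that $x_1$ is always true and $x_2$ is always false. For both targets $x_1$ and $x_2$ all empirical covariances vanish, so the two runs have the same distribution. Yet the two errors of any hypothesis add up to $1$. Under a $\mu$-smooth distribution with $\varepsilon\le\mu$, the only target with $P>1-\varepsilon$ is the empty one, which [4] also excludes.

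Let $t$ be the smallest tolerance in use. A generation is *regular* if all its estimates are within $t/8$ of the true values, and the survivor has the largest weight in the set from which it is drawn. In a regular generation, differences of fitness are estimated to within $t/4$.

**Lemma 3.3 (Regular Generations).** *Suppose that each state has at most $m$ candidates, whose weights are integer powers of $\eta$. If*
$$\eta=\frac{\delta}{8mG},\qquad s=\left\lceil\frac{288}{t^2}\ln\frac{48mG}{\delta}\right\rceil,\tag{6}$$
*then the first $G$ generations are all regular with probability at least $1-\delta/4$.*

*Proof.* An estimate is within $t/8$ if its three frequencies are within $t/24$. By Hoeffding's inequality this fails with probability at most $6e^{-st^2/288}$. A survivor of less than the largest weight is drawn with probability at most $m\eta$. The total failure probability is at most $Gm(6e^{-st^2/288}+\eta)\le\delta/4$. □

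## 4 Monotone Conjunctions under Distributions with Slack

### 4.1 Properties of the Fitness Landscape

Fix a foothold level $\alpha\in(0,1]$. For a distribution with slack $\psi$, put
$$\beta=\frac{\varepsilon\alpha}{n},\qquad \gamma=\frac{\alpha\,\psi(\alpha,\beta)}{2n},\qquad t=\frac{\alpha\,\psi(\alpha,\gamma)}{2}.\tag{7}$$
Then $2t\le\gamma\le\beta$. A good variable $z$ is *heavy* if $q_z\ge\gamma$, and a bad variable $y$ is *heavy* if $q_y\ge\beta$. For a $\mu$-smooth distribution we instead call every variable heavy, and put
$$t=\mu\alpha^2/2.\tag{8}$$

**Lemma 4.1 (Structure above a Foothold).** *In either setting, let $F(h)\ge\alpha$.*

*(a) Adding a missing heavy good variable increases $F$ by at least $2t$.*

*(b) If $h$ contains all heavy good variables, then deleting a heavy bad variable increases $F$ by at least $2t$, and adding one decreases $F$.*

*(c) If $h$ contains all heavy good variables and no heavy bad variable, then $h$ is accurate.*

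*Proof.* By (1), $\Pr[h\wedge c]\ge\alpha$. Since $P(1-P)=F(c)\ge F(h)$, both $P$ and $1-P$ are at least $\alpha$. Consider first the setting (7).

(a) By (5), the gain is at least $\alpha\psi(\alpha,\gamma)=2t$.

(b) Let $y$ be a heavy bad variable, which may or may not occur in $h$, and let $h^\circ=h\setminus\{y\}$. The conjunction $h^\circ\wedge c$ does not contain $y$ and has probability at least $\alpha$. Hence
$$(1-P)\Pr[h^\circ\wedge c\wedge\neg y]\ge\alpha\psi(\alpha,\beta)=2n\gamma.$$
On the other hand, $\Pr[h^\circ\wedge\neg c]\le\sum_{z\in c\setminus h}q_z\le n\gamma$. By (4),
$$F(h^\circ)-F(h^\circ\wedge y)\ge n\gamma\ge2t,$$
which gives both claims.

(c) If $h$ and $c$ disagree, then some variable in their symmetric difference is false. Each such variable $x$ has $q_x<\beta$. By (3),
$$F(c)-F(h)\le\mathrm{err}(h)\le n\beta=\varepsilon\alpha\le\varepsilon F(c).$$

Now consider the setting (8). The gain in (a) is at least $P\mu\Pr[h]\ge2t$. In (b), the second term of (4) vanishes and the first is at least $\mu\alpha^2=2t$. In (c) we have $h=c$. □

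Unlike in the product case, adding a bad variable can be beneficial while good variables are missing. We will not need to control such mutations.

### 4.2 Evolving Monotone Conjunctions under Distributions with Slack

A state is either $\bot$ or a pair $(h,\omega)$. Here $h$ is a monotone conjunction of any length, and the mode $\omega$ is *strict* or *lenient*. We write $\bar\omega$ for the other mode. The parameters are $0<t\le T$, $\eta$ and $s$. From now on $\alpha=T/2$.

**Algorithm 1: The Mutator**

| State | Candidates | Weight of each | Tolerance |
|---|---|---|---|
| $(h,\omega)$ | $\bot$ | $1$ | $t$ if $\omega$ is strict, $T$ if lenient |
| | $(h,\bar\omega)$ | $\eta$ | |
| | $(h',\bar\omega)$, where $h'$ is $h$ with one variable added or deleted | $\eta^2$ | |
| | $(h,\omega)$ | $\eta^2$ | |
| $\bot$ | $\bot$ | $1$ | $3T$ |
| | $(x_i,\text{strict})$ for $1\le i\le n$ | $\eta^2$ | |

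Each state has at most $m=n+3$ candidates. The states form a time-homogeneous Markov chain.

**Lemma 4.2 (Finding a Foothold).** *The following hold in regular generations.*

*(a) From $(h,\omega)$ the process moves to $\bot$, to $(h,\bar\omega)$, or to a beneficial $(h',\bar\omega)$ with $F(h')>F(h)$. It moves to $\bot$ only if $F(h)\le5T/4$.*

*(b) If the process leaves $\bot$, the new hypothesis has $F\ge11T/4$. It does leave $\bot$ if some variable $x$ has $F(x)\ge4T$.*

*(c) At least one of $h_0,\dots,h_6$ equals $\bot$ or has $F\ge\alpha$.*

*Proof.* A beneficial mutation at tolerance $\theta$ gains at least $\theta-t/4>0$. If there is none, the survivor is a neutral candidate of largest weight, so it is $\bot$ or $(h,\bar\omega)$. If $F(h)>T+t/4$, then $\bot$ is deleterious. This proves (a). Similarly, $\bot$ is left only by a beneficial mutation, and a gain of $4T$ is beneficial. This proves (b).

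Suppose that (c) fails. By (a), $F$ is nondecreasing during the six generations, and three of them are lenient. In a lenient one, $\bot$ is not deleterious, because $F(h)<T/2$. It has the largest weight but is not chosen. So $\bot$ is neutral and the survivor is beneficial. The first fact gives $F(h)>-5T/4$, and the second gives a gain of at least $3T/4$. Thus $F(h_6)>-5T/4+9T/4=T$, a contradiction. □

A *climb* is a sequence of consecutive regular generations that starts at a hypothesis with $F\ge\alpha$ and does not reach $\bot$. During a climb the modes alternate, and every change of hypothesis increases $F$. In particular, by (5), no good variable is deleted.

We call $L$ a *climbing time* if, from every state with $F\ge\alpha$, the probability that the next $L$ generations form a climb ending in an inaccurate hypothesis is at most $\delta/4$. The climbing times found below do not depend on $\eta$ or $s$.

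**Lemma 4.3 (From Climbing to Evolving).** *Let $L$ be a climbing time. Suppose that $T\le\varepsilon/(8n)$, or that the distribution is $\mu$-smooth and $T\le\varepsilon\mu/4$. Put $g=2L+7$ and $G=\lceil3g/\delta\rceil$, and choose $\eta$ and $s$ by (6). Then Algorithm 1 evolves $c$ in $g$ generations.*

*Proof.* We first show that
$$\varepsilon\le P\le1-\varepsilon\quad\Longrightarrow\quad F(z)\ge4T\ \text{ for some variable } z.\tag{9}$$
The target is nonempty since $P<1$. By (5), each good variable has $F(z)=Pq_z$. These values add up to at least $P(1-P)\ge\varepsilon/2$, so one of them is at least $\varepsilon/(2n)$. In the smooth case each is at least $\varepsilon\mu$. This proves (9).

Since the initial state is arbitrary, the Markov property lets us prove (G1) and (G2) only for $j=g$, and (G3) only for $j=G$. Define three stopping times, which may be infinite:

- $\nu$ is the first time at which $F\ge\alpha$;
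- $\sigma$ is the first time at which the state is $\bot$;
- $\rho$ is the first time after $\sigma$ at which the state is not $\bot$.

We discard three events. The first is that one of the first $G$ generations is not regular. The second is that the $L$ generations following $\nu$ form a climb with an inaccurate end. The third is the same event for $\rho$. Each has probability at most $\delta/4$, by Lemma 3.3 and the strong Markov property. Put $\ell=L+6$. Outside these events there are three cases.

**No Visit to $\bot$ ($\sigma>G$).** By Lemma 4.2(c), $\nu\le6$. Thus $h_j$ is accurate for $\ell\le j\le G$.

**A Late Visit ($\ell<\sigma\le G$).** In the same way, $h_j$ is accurate for $\ell\le j<\sigma$. By Lemma 4.2(a),
$$F(c)\le2F(h_{\sigma-1})\le5T/2<11T/4.$$
No hypothesis is fitter than $c$. So by Lemma 4.2(b) the process stays at $\bot$ through time $G$.

**An Early Visit ($\sigma\le\ell$).** If $\rho\le G$, then $F(h_\rho)\ge11T/4$, and by Lemma 4.2(a) there is no return to $\bot$ through time $G$. Thus $h_j$ is accurate for $\rho+L\le j\le G$.

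Suppose that $\varepsilon\le P\le1-\varepsilon$. By (9) a late visit is impossible, and an early visit has $\rho=\sigma+1$. Since $g=\ell+1+L$, the hypothesis $h_g$ is accurate. This gives (G1) and (G2) for these targets.

For all other targets $F(c)\le\varepsilon$. By Lemma 4.2, every hypothesis from time $6$ through time $G$ is $\bot$ or has $F\ge\alpha$. So $F(h_g)\ge0$, and (G1) holds.

Finally let $P<\varepsilon$, so that $\mathrm{err}(\bot)<\varepsilon$. The three cases show that $h_G$ is accurate or equal to $\bot$, unless
$$\sigma\le\ell\quad\text{and}\quad G-L<\rho\le G.\tag{10}$$
We bound the probability of (10) in the original chain, without conditioning on the discarded events. The chain leaves $\bot$ with some fixed probability $\pi$ in each generation. Given a finite value of $\sigma$, the probability that $\rho-\sigma=i$ is therefore $\pi(1-\pi)^{i-1}\le1/i$. Event (10) allows $L$ values of $i$, all greater than $G-g$. Its probability is at most $L/(G-g)\le\delta/4$. This gives (G3). □

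**Theorem 4.4.** *Let the distribution have slack $\psi$. Set $T=\varepsilon/(8n)$ and define $t$ by (7). Then Algorithm 1 evolves every monotone conjunction in $O(n\ln(n/\delta))$ generations. Each generation evaluates $O(n)$ hypotheses, with sample size $O(t^{-2}\ln(n/\delta))$. For polynomial slack this is polynomial in $n$, $1/\varepsilon$ and $\ln(1/\delta)$.*

*If the distribution is $\mu$-smooth, the same holds with $T=\varepsilon\mu/4$, with $t$ defined by (8), and with sample size*
$$O\!\left(\frac{1}{\mu^6\varepsilon^4}\ln\frac n\delta\right).$$
*The parameters depend only on $n$, $\varepsilon$, $\delta$, and $\psi$ or $\mu$.*

*Proof.* In both settings $t\le T$. Let $K=\lceil n\ln(4n/\delta)\rceil$. By Lemma 4.3 it suffices to show that $L=4K$ is a climbing time.

Consider a strict generation that starts with $F(h)\ge\alpha$, and fix an addition or deletion that gains at least $2t$. If all estimates are within $t/8$, this mutation is beneficial, while $\bot$ and the two copies of $h$ are not. There are then at most $n$ beneficial candidates, all of the same weight. Hence the probability that the generation is regular and does not select this mutation is at most $1-1/n$.

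**Collecting the Good Variables.** Fix a heavy good variable $z$. Suppose that the first $2K$ generations form a climb, at the end of which $z$ is missing. Good variables are never deleted, so $z$ was missing throughout. By Lemma 4.1(a), adding it would have gained at least $2t$ in each of the $K$ strict generations. This event has probability at most $(1-1/n)^K\le\delta/(4n)$.

**Removing the Bad Variables.** Suppose that all heavy good variables are present after $2K$ generations of a climb, and fix a heavy bad variable $y$. By Lemma 4.1(b), $y$ is never added during the rest of the climb, and deleting it gains at least $2t$ as long as it is present. So the probability that the climb lasts another $2K$ generations and ends with $y$ present is at most $\delta/(4n)$.

Take a union bound over the at most $n$ heavy variables. With probability at least $1-\delta/4$, either the $4K$ generations do not form a climb, or they end with all heavy good variables and no heavy bad one. In the latter case the hypothesis is accurate by Lemma 4.1(c). □

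### 4.3 Special Cases

**Corollary 4.5.** *Algorithm 1 evolves monotone conjunctions with polynomial resources under each of the following families.*

1. *Distributions with $\Pr[h\wedge x]\le\Pr[h]\Pr[x]$ whenever $x\notin h$. These include all product distributions and all negatively associated distributions.*
2. *Arbitrary distributions in which each bit is then flipped independently with probability $\mu$, where $1/\mathrm{poly}(n)\le\mu\le1/2$. The target is evaluated on the perturbed point.*
3. *Ising models $\Pr[x]\propto\exp(\sum_i\theta_ix_i+\sum_{i<j}J_{ij}x_ix_j)$ with arbitrary fields $\theta_i$ and width $w=\max_i\sum_{j\ne i}|J_{ij}|=O(\ln n)$.*
4. *Distributions in which $x_i=1$ exactly when $Z_i\ge\theta_i$. Here the thresholds are arbitrary, and $Z$ is a centered Gaussian vector with unit variances whose covariance matrix has all eigenvalues at least a constant $\lambda>0$.*

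*For product distributions and for families 2–4, the same holds for conjunctions of arbitrary literals.*

*Proof.* Family 1 has slack $ab$. In family 2, each bit is $0$ with probability at least $\mu$ given all the other bits, so the distribution is $\mu$-smooth.

In family 3, the log-odds of $x_i$ given the other bits vary in an interval of length at most $w$. So any two of the conditional probabilities of $\neg x_i$ are within a factor $e^w$ of each other. Their average is $q_{x_i}$, which gives slack $e^{-w}ab$.

In family 4, write $Z_i=W+\xi N$. Here $W$ is a linear function of the other coordinates with variance at most $1$, the variable $N$ is standard normal and independent of those coordinates, and $\xi\ge\sqrt\lambda$. We use the bounds $e^{-u^2}/7\le\Pr[N>u]\le e^{-u^2/2}/2$ for $u\ge0$.

Suppose that $x_i\notin h$, $\Pr[h]\ge a$ and $q_{x_i}\ge b$. Put $A=\sqrt{2\ln(1/a)}$ and $B=\sqrt{2\ln(1/b)}$. Then $\Pr[h\wedge(W\le A)]\ge a/2$ and $\theta_i\ge-B$. Therefore
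$$\Pr[h\wedge\neg x_i]\ge\frac a2\Pr\!\left[N<-\frac{A+B}{\sqrt\lambda}\right]\ge\frac{(ab)^{1+4/\lambda}}{14}.$$

For the last claim, regard the $2n$ literals as variables, and let $x$ be a literal outside $h$. If $\neg x\in h$, then $\Pr[h\wedge\neg x]=\Pr[h]$ and the required inequality is immediate. Otherwise $h$ depends only on the other coordinates. The arguments above then apply, since these families are symmetric in the two truth values. □

## 5 Monotone Conjunctions under Product Distributions

Now let the variables be independent, with arbitrary probabilities $p_x=1-q_x$. Following [4], put $M=\prod_{x\in h\cap c}p_x$ and $R=\prod_{x\in h\setminus c}p_x$. Then $\Pr[h\wedge c]=PR$ and $\Pr[h]=MR$, which gives their formula
$$F(h)=PR(1-M).\tag{11}$$
So $0\le F\le1/4$, and adding a bad variable never increases $F$.

**Theorem 5.1.** *Under every product distribution, Algorithm 1 with $T=\varepsilon/(8n)$ and $t=\varepsilon^2/(32n^2)$ evolves every monotone conjunction in $O(n)$ generations, with sample size $O((n/\varepsilon)^4\ln(n/\delta))$.*

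*If $p_x\le1-\mu$ for all $x$, then $T=\varepsilon\mu/4$ and (8) give $O(n)$ generations and sample size $O(\mu^{-6}\varepsilon^{-4}\ln(n/\delta))$.*

*Proof.* We show that $L=2n+2$ is a climbing time, and apply Lemma 4.3. By (5) and (11), every change of hypothesis in a climb adds a good variable or deletes a bad one. So there are at most $n$ changes. A climb of length $L$ therefore contains a strict generation with no beneficial mutation. At its hypothesis $h$, every addition and deletion gains less than $2t$. It suffices to show that $h$ is accurate.

In the second setting the distribution is $\mu$-smooth, and this follows from Lemma 4.1.

In the first setting $2t=\varepsilon\alpha/n$. For a missing good variable $z$, equation (5) gives
$$P\Pr[h\wedge\neg z]<\varepsilon\alpha/n\le\varepsilon F(c)/n.$$
A bad variable $y\in h$ has $p_y>0$, because $F(h)>0$. Deleting it gains $F(h)(1/p_y-1)\ge\alpha q_y$. Hence $q_y<\varepsilon/n$, and
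$$(1-P)\Pr[c\wedge\neg y]=F(c)\,q_y<\varepsilon F(c)/n.$$
By (2) and the union bound, $F(c)-F(h)\le\varepsilon F(c)$. □

If only (G1) is required, neither $\bot$ nor the mode is needed. The next theorem is a bounded-precision counterpart of [4, Theorem 6.3]. It uses the neighborhood of [4] without a size limit: the candidates are $h$ and all results of adding, deleting or swapping one variable. We give weight $1$ to $h$ and to the deletions, and weight $\eta$ to the other candidates.

**Theorem 5.2.** *Run this swapping algorithm with the fixed tolerance $t=\varepsilon/(2n+2)$. For every product distribution, target and initial hypothesis, (G1) holds after $O(n/\varepsilon+n\ln(n/\delta))$ generations, with sample size $O((n/\varepsilon)^2\ln(n/(\varepsilon\delta)))$.*

*Proof.* Let $K=\lceil(n+1)\ln(2n/\delta)\rceil$ and $G=\lceil1/t\rceil+3K$. Choose $\eta$ and $s$ by (6), with $m=(n+1)^2$. It suffices to consider time $G$. Call a generation *neutral* if it has no beneficial candidate, and *beneficial* otherwise. Let $r_j$ be the number of bad variables in $h_j$.

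By (11), adding a bad variable or swapping a good variable for a bad one cannot increase $F$. So $r_j$ does not grow in a regular beneficial generation. In a regular neutral generation, the survivor is uniform among at most $n+1$ candidates, each of which is $h$ or a deletion. All deletions of bad variables are among them, since these do not lower $F$. Thus the expected number of bad variables is multiplied by at most $n/(n+1)$.

Let $k_j$ count the neutral generations among the first $j$. Put $Y_j=r_j(1+1/n)^{k_j}$ if the first $j$ generations are regular, and $Y_j=0$ otherwise. Then $Y_j$ is a nonnegative supermartingale with $Y_0\le n$. It reaches $(1+1/n)^K$ with probability at most $ne^{-K/(n+1)}\le\delta/2$. So with probability at least $1-\delta$, all $G$ generations are regular, and no bad variable remains once $K$ neutral generations have passed. Assume this event.

A beneficial generation gains at least $3t/4$, and a neutral one loses at most $5t/4$. Recall that $0\le F\le1/4$. If at most $K$ generations were neutral, then at most $1/(3t)+5K/3$ would be beneficial, and the total would be less than $G$. So more than $K$ generations are neutral.

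The last of them starts at a hypothesis $h$ without bad variables, at which every mutation gains less than $2t$. By (2) and (5),
$$F(c)-F(h)=P\Pr[h\wedge\neg c]\le\sum_{z\in c\setminus h}P\Pr[h\wedge\neg z]\le2nt.$$
That generation loses less than $2t$, and all later ones gain. Hence $F(c)-F(h_G)\le(2n+2)t=\varepsilon$. □

## 6 Correlation as a Fitness Function

A *correlation query* of tolerance $\tau$ names a function $f:\{0,1\}^n\to[-1,1]$ and receives $\mathbf E[fc]$ to within $\tau$, where $c$ takes values $\pm1$. A *covariance query* is defined in the same way. Feldman [5] proved that a class is evolvable with correlation under a family of distributions if and only if it is learnable under that family, in polynomial time, from correlation queries of inverse polynomial tolerance.

The next theorem shows that Theorem 4.4 has no analogue for correlation, whatever the representation. It also shows that an algorithm relying only on the accuracy of its covariance estimates needs some assumption on the distribution. The construction is Feldman's [7, Section 3.1], and part (a) is essentially his result. We include the short argument in order to check smoothness and to derive part (b).

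**Theorem 6.1.** *Let $k=\lceil\log_2n\rceil$ and $\varepsilon=2^{-k}/13$. Suppose that an algorithm makes $Q$ queries of tolerance $\tau$ and, for every monotone conjunction of $k$ variables, finds a hypothesis of error at most $\varepsilon$ with probability at least $1/2$. Then $Q/\tau^2\ge n^{\Omega(\log n)}$ in each of these cases.*

*(a) It uses correlation queries and works under all $\frac14$-smooth distributions.*

*(b) It uses covariance queries and works under all distributions with $P=1/2$.*

*Proof.* We may assume $k\ge12$. Let $\chi_I=\prod_{i\in I}(2x_i-1)$. The conjunction of a $k$-set $S$ is $c_S=-1+2^{1-k}\sum_{I\subseteq S}\chi_I$. Put
$$\varphi_S=-1+2^{1-k}\sum_{I\subseteq S,\ |I|>k/4}\chi_I.$$
By Hoeffding's inequality, $|\varphi_S-c_S|\le2e^{-k/8}\le1/2$. So $\varphi_S$ has the sign of $c_S$, and $1/2\le|\varphi_S|\le3/2$.

Let $D_S(x)=2^{-n}|\varphi_S(x)|/Z$, where the normalizing constant $Z\in[1/2,3/2]$ does not depend on $S$. Any two points have probabilities within a factor $3$, so $D_S$ is $\frac14$-smooth. In terms of Fourier coefficients under the uniform distribution,
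$$\mathbf E_{D_S}[fc_S]=-\frac{\hat f(\emptyset)}{Z}+e_S,\qquad e_S=\frac{2^{1-k}}{Z}\sum_{I\subseteq S,\ |I|>k/4}\hat f(I).$$
A uniformly random $S$ contains $I$ with probability at most $(k/n)^{|I|}$. The Cauchy–Schwarz inequality and Parseval's identity give $\mathbf E_S[e_S^2]\le16(k/n)^{k/4}$.

Fix the coins of the algorithm and answer every query with $-\hat f(\emptyset)/Z$. These answers are valid for all but a fraction $16Q(k/n)^{k/4}/\tau^2$ of the sets $S$. If the resulting hypothesis has error at most $\varepsilon$ under $D_S$, then its uniform error is less than $2^{-k}/2$. Distinct conjunctions $c_S$ are at uniform distance at least $2^{-k}$, so this happens for at most one $S$. Hence
$$\frac12\le\frac{16Q}{\tau^2}\left(\frac kn\right)^{k/4}+\binom nk^{-1},$$
which proves (a).

For (b), let $\lambda=1/(2\Pr_{D_S}[\neg c_S])$. This lies in $[1/2,1]$ and does not depend on $S$. Draw from $D_S$ with probability $\lambda$, and otherwise take the all-ones point. Now $P=1/2$, so the covariance of $f$ and $c_S$ equals $\lambda\mathbf E_{D_S}[fc_S]+(1-\lambda)f(1,\dots,1)$. It depends on $S$ only through $\lambda e_S$. Error $\varepsilon$ implies uniform error at most $6\varepsilon<2^{-k}/2$, and the same argument applies. □

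The dependence between the variables in part (a) is essential.

**Proposition 6.2.** *A single algorithm, with correlation as its fitness function, evolves monotone conjunctions under all product distributions.*

*Proof.* By Feldman's equivalence it suffices to give a query algorithm. Let $f(h)$ be the correlation of $c$ with the $0/1$ indicator of $h$. In the notation of Section 5, $f(h)=R(2P-M)$. For distinct variables $x$ and $y$, expanding gives
$$f(x)f(y)-f(\emptyset)f(x\wedge y)=\begin{cases}2Pq_xq_y&\text{if $x$ and $y$ are both good,}\\0&\text{otherwise.}\end{cases}$$
Let $b=\varepsilon/(2n)$ and $\tau=\varepsilon b^2/10$. Queries of tolerance $\tau$, with answers clipped to $[-1,1]$, give each of these differences to within $4\tau$. Let $h^*$ consist of the variables that occur in a pair whose estimate exceeds $\varepsilon b^2/2$. All of them are good.

Suppose that $P\ge\varepsilon/2$ and that at least two good variables have $q_x\ge b$. Then $h^*$ contains all good variables with $q_x\ge b$, so $\mathrm{err}(h^*)\le nb=\varepsilon/2$. Otherwise $\bot$, the empty conjunction or a single variable has error at most $\varepsilon/2$. Among these $n+3$ hypotheses, the one with the largest estimated correlation has error at most $\varepsilon/2+\tau\le\varepsilon$. □

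Unlike Algorithm 1, the resulting evolution algorithm uses the general representations of [5].

## 7 Further Remarks

The degree of the sample bound for general polynomial slack is large, because (7) applies $\psi$ twice. We have not tried to optimize it. We also do not know whether the factor $1/\delta$ in (G3) can be avoided with the same sample sizes. It comes from targets whose best single variable has fitness very close to $3T$, so that the process may leave $\bot$ late. Under Valiant's convention $\delta=\varepsilon$, this factor is polynomial.

Slack excludes exact implications, such as two copies of the same variable. Theorem 6.1(b) shows that some restriction is needed, but a weaker one may suffice. Finally, it remains open whether Proposition 6.2 can be achieved by a simple mechanism whose hypotheses are conjunctions.
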